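# Critical Zipf Exponents for Content Replication in Networks with Failed Links

Claude

*Autonomous unpublished manuscript*

*Abstract*—On a square grid whose nodes cache a fixed number of whole files, links of bounded capacity can sustain a growing library when the Zipf exponent $\tau$ of the requests exceeds $3/2$. We ask whether this threshold survives the loss of links, and find that it does not. If each link fails independently with any fixed probability in $(0,1/2)$, the optimal worst-link load on the giant component stays bounded only for $\tau>2$, although the optimal average load keeps its order. We determine the exact order of both loads for all $\tau$, for libraries of up to a small constant fraction of the network size. More generally, on any sequence of connected bounded-degree networks, with the network growing before the library, the threshold equals one plus an isoperimetric exponent. Last, we construct a single placement, fixed before any link fails, that keeps the load bounded for every $\tau>2$ on every sufficiently large connected subgraph of the grid.

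## I. INTRODUCTION

Gitzenis, Paschos and Tassiulas [1] computed the link capacity that a square grid of $N$ caching nodes needs in order to deliver $M$ files of Zipf popularity. Their most favorable regime is $\tau>3/2$. There, given spare cache space, the required capacity does not grow at all, in contrast to the $\sqrt N$ law for random communicating pairs [2].

Their analysis counts hops, which gives the load of the average link. The symmetry of the grid is then used to pass to the worst link, the one that decides stability. A deployed grid lacks this symmetry, since some links are obstructed or broken. We therefore ask: *which property of the network sets the exponent $3/2$, and what becomes of the exponent when links fail?*

After a review of related work (Section II) and the model (Section III), we give the following answers.

1) For connected bounded-degree networks, in the limit $N\to\infty$ followed by $M\to\infty$, the critical exponent of the worst link is $1+\beta$. Here $\beta$ measures how many nodes a small set can hold per outgoing link. The average link has its own exponent, set by distances. No planar network has a worst-link exponent below $3/2$ (Section IV).

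2) For the grid with independent link failures of fixed probability $q\in(0,1/2)$, and $2K\le M\le\delta(q)N$ with $K$ the cache size, we find both optimal loads up to constant factors (Section V). The average load follows the laws of [1], but the worst load is bounded only for $\tau>2$. For $M\ge\log^2N$, it is $\Theta(\log^{4-2\tau}N)$ when $3/2<\tau<2$, and $\Theta((\log\log N)^2)$ when $\tau=2$.

3) If the caches are filled before the links fail, the canonical placement of [1] has load $\Omega(\log N)$ for every $\tau>1$. We design a *fence placement*, with one whole file per node, whose load is $O(1)$ for every $\tau>2$. This holds under arbitrary failures, on every surviving component with at least $cM^2\log^7(2M)$ nodes (Section VI).

Proofs are collected in the Appendices.

### A. Asymptotic Notation

Constants in $O$, $\Omega$ and $\Theta$ may depend on $K$, $\tau$, $q$ and the maximum degree $\Delta$, but never on $N$ or $M$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

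## II. PROBLEM BACKGROUND & RELATED WORK

The laws of [1], surveyed in [3], have been carried over to other wireless models. Liu and Lau [4] allow irregular positions, subject to spacing conditions that exclude holes. Jeon et al. [5] treat random positions under the protocol model, and Liu, Lau and Caire [6] add hierarchical cooperation on a regular grid. In these works no link is missing between nearby nodes.

On general graphs, the average hop count can be approximated within a constant [8], and the ball-packing argument of our Theorem 2 follows that line of work. Jin et al. [7] study hop counts when a request may consult only the caches along a fixed route. They obtain the square-root allocation and the threshold $\tau=2$ of a one-dimensional network, and these one-dimensional laws are not ours. Our finding is that the same threshold governs a two-dimensional network with unrestricted routing, whose hop counts remain two-dimensional.

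Without caching, Franceschetti et al. [9] showed that percolation leaves the $\sqrt N$ law intact. We borrow their highways, which rest on an estimate of Kesten [10]. The bottlenecks of percolation clusters are familiar from the study of random walks [11], [12], and distances in the clusters are known to be linear [13]. Under unicast traffic these bottlenecks are hidden by the $\sqrt N$ term. Caching removes that term and exposes them.

The general bound of Section IV combines spreading metrics [14], the random partition of [15], the rounding of [16], and the Local Lemma coloring of [17]. The fences of Section VI recall the shifted separators of [18]. We know of no earlier determination of the worst-link exponent for general or percolated networks, nor of a whole-file placement with the guarantee of Section VI.

## III. BASIC DEFINITIONS AND THE GENERAL PROBLEM

### A. Network, Files and Delivery

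A network is a finite connected graph with $N\ge2$ nodes and degrees at most $\Delta$. There are $M$ files, of popularities $p_1\ge\dots\ge p_M>0$ with sum one. Each node stores at most $K$ whole files, where $K\ge1$ is fixed, and requests file $m$ at rate $p_m$.

Requests travel to nodes that store the file, and may be split among several routes. There is no coding and no merging of requests. The load of a link is the total rate that crosses it. As in [1], we optimize jointly over placements and routes.

**PROBLEM 1 [WORST LINK]:** *Minimize the maximum link load. The optimum is $C^{\rm WN}$.*

**PROBLEM 2 [AVERAGE LINK]:** *Minimize the average link load. The optimum is $C^{\rm AN}\le C^{\rm WN}$.*

### B. Popularity Classes

Put $p_m=0$ for $m>M$, and let $T(x)\triangleq\sum_{m>x}p_m$. *Class $j$* consists of the $2^j$ files with $2^j\le m<2^{j+1}$. Only classes $j\le J\triangleq\lfloor\log_2M\rfloor$ are requested, and the popularity of class $j$ is at most
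$$a_j\triangleq2^jp_{2^j}.$$
The Zipf law of exponent $\tau\ge0$ is $p_m=m^{-\tau}/H_\tau(M)$ for $m\le M$, where $H_\tau(M)=\sum_{m\le M}m^{-\tau}$.

### C. Virtual Rings

Two standard facts are used throughout.

**LEMMA 1** [RINGS AND RESIDUES]:

1) *Any set of nodes of a connected graph can be arranged in a virtual ring, whose virtual links are walks that together use each real link at most twice.*
2) *If $g_1,g_2,\dots$ are powers of two with $\sum_i1/g_i\le1$, there exist pairwise disjoint residue classes of integers with these moduli.*

For the first, walk around a spanning tree and list the nodes by first visit. For the second, choose the classes greedily in order of increasing modulus.

Number the positions of a ring $0,1,2,\dots$. If the ring has at least $g$ nodes, every residue class modulo $g$ occurs on it, with cyclic gaps smaller than $2g$.

## IV. CRITICAL EXPONENTS OF ARBITRARY NETWORKS

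### A. Distances and the Average Link

Let $\rho_v(V)$ be the least radius of a closed ball around $v$ that contains at least $V$ nodes. Let $\rho(V)$ be its average over $v$.

**THEOREM 2** [AVERAGE LINK BOUNDS]: *For all positive integers $V,V_1,\dots,V_M\le N$ with $\sum_m1/V_m\le1$,*
$$\frac2\Delta\,\rho(V)\,T(KV)\le C^{\rm AN}\le6\sum_mp_m\,\rho(V_m).$$

### B. Cuts and the Worst Link

Let $\partial S$ be the set of links leaving a node set $S$. For $V<N$, define
$$h(V)\triangleq\max_{1\le|S|\le V}\frac{|S|}{|\partial S|},\qquad \Lambda(V)\triangleq70\max\{1,h(V)\}(1+\ln V).$$
Note that $1/\Delta\le h(V)\le V$. The first step shows that cuts control distances under every weighting of the links.

**LEMMA 3** [DISTANCES VS. CUTS]: *Let $2\le V<N$. Give the links positive lengths $\ell_e$, and measure $\rho_v(V)$ in these lengths. Then $\sum_v\rho_v(V)\le\Lambda(V)\sum_e\ell_e$.*

By duality, all nodes can then reach $V$ nodes each without overloading any link. For a rooted subtree $\Gamma$ of the network, let $\omega_\Gamma(e)$ count the nodes of $\Gamma$ whose path in $\Gamma$ to the root uses $e$.

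**LEMMA 4** [DELIVERY TREES]: *Let $4\le V<N$. There is a multiset of rooted subtrees of $V$ nodes each, such that every node is the root of at least $V/2$ of them, and $\sum_\Gamma\omega_\Gamma(e)\le3V^2\Lambda(V)$ for every link $e$.*

It remains to place a whole class of files within reach of every tree. The losses in this step depend on the class, and not on $N$.

**THEOREM 5** [WORST LINK BOUNDS]: *There is an integer $c=c(\Delta)$ such that, whenever $c(J+1)^32^J<N$,*
$$\max_{V<N}h(V)\,T(KV)\le C^{\rm WN}=O\Big(\sum_{j=0}^J(j+1)^6\,a_j\,h\big(c(j+1)^32^j\big)\Big).$$

### C. The Two Exponents

Consider a sequence of networks with $N\to\infty$ and a common degree bound. Call it *sustainable* for a Zipf exponent $\tau$ if $\sup_M\limsup_NC^{\rm WN}<\infty$. Call it *sustainable on average* if the same holds for $C^{\rm AN}$. Define
$$\beta\triangleq\limsup_{V\to\infty}\frac{\log\limsup_Nh(V)}{\log V},\qquad\gamma\triangleq\limsup_{V\to\infty}\frac{\log\limsup_N\rho(V)}{\log V}.$$

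**COROLLARY 6** [CRITICAL EXPONENTS]:

1) *The sequence is sustainable if $\tau>1+\beta$, and is not if $\tau<1+\beta$.*
2) *It is sustainable on average if $\tau>1+\gamma$, and is not if $\tau<1+\gamma$.*
3) *Always $0\le\gamma\le\beta\le1$. For planar networks, $\beta\ge1/2$.*

The intact grid has $\beta=\gamma=1/2$. This coincidence is why counting hops gives the worst-link threshold in [1]. It also shows that the grid has the best threshold among planar networks.

## V. ASYMPTOTIC LAWS UNDER RANDOM LINK FAILURES

Take the $n\times n$ grid, $N=n^2$, without wrap-around links. Each link fails independently with a fixed probability $q\in(0,1/2)$. The network is the largest surviving component $G$, and only its nodes store and request files. In this section, the placement may depend on $G$.

### A. Structure of the Surviving Network

A *left-right crossing* of a rectangle is a path of surviving links inside it that joins its left and right sides.

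**LEMMA 7** [CROSSINGS, AFTER KESTEN]: *There are $\kappa\in(0,1]$ and $b,c_0>0$, depending only on $q$, with the following property. A rectangle of $w$ rows and $w'\ge2$ columns has at least $\kappa w$ link-disjoint left-right crossings, except with probability at most $c_0w'e^{-bw}$. The same holds with the axes exchanged.*

Set $L=\lceil(3/b)\ln N\rceil$ and $Q=\kappa L^2/2$. Divide the rows into $\lfloor n/L\rfloor$ *bands* of $L$ to $2L$ consecutive rows, and do the same for the columns. A *block* is the intersection of a horizontal and a vertical band.

**LEMMA 8** [RINGS AND HIGHWAYS]: *W.h.p., the following hold.*

1) *Every rectangle of consecutive blocks of a band has at least $\kappa L$ link-disjoint crossings along the band, called highways.*
2) *The nodes of $G$ in each block form a virtual ring of $Q$ to $4L^2$ nodes, and every highway through the block contains one of them. Together, the rings use each link at most 18 times.*
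3) *Every component other than $G$ spans at most $6L$ columns.*

The next lemma exhibits two kinds of dead end.

**LEMMA 9** [POCKETS AND CORRIDORS]: *There are $\varepsilon>0$ and $w_0$, depending only on $q$, such that w.h.p., for every integer $w\in[w_0,\varepsilon\ln N]$, the network $G$ contains*

1) *a pocket: a set $S$ with $\kappa w^2/2\le|S|\le w^2$ and $|\partial S|=1$;*
2) *a corridor: a path of $w$ consecutive nodes of one row, attached to the rest of $G$ by a single link at its right end.*

*Corridors occur in both even and odd rows.*

Dead ends are too rare to affect the average distance.

**LEMMA 10** [BALL GROWTH]: *There is $\delta'=\delta'(q)>0$ such that w.h.p. $\rho(V)=O(\sqrt V)$ in $G$ for all $1\le V\le\delta'N$.*

### B. The Required Capacity

Define
$$F\triangleq\Big(\sum_mp_m^{2/3}\Big)^{3/2},\qquad U\triangleq\min\{M,\lfloor\ln^2N\rfloor\}.$$

**THEOREM 11** [ARBITRARY POPULARITY]: *There is $\delta=\delta(q)>0$ such that w.h.p., for all $M\le\delta N$ and all popularities,*
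$$\tfrac12\big(F/\sqrt{8K}-1\big)\le C^{\rm AN}=O(F),\tag{1}$$
$$C^{\rm WN}=O\Big(F+\Big(\sum_{m\le U}\sqrt{p_m}\Big)^2+U\,T(U/2)\Big),\tag{2}$$
$$C^{\rm WN}\ge\tfrac\kappa2\,w^2\,T(Kw^2)\quad\text{for all integers }w\in[w_0,\varepsilon\ln N],\tag{3}$$
$$C^{\rm WN}\ge\frac1{4(K+1)}\Big(\sum_{m\le\varepsilon\ln N}\sqrt{p_m}\Big)^2-1.\tag{4}$$

Under the Zipf law, these bounds meet.

**THEOREM 12** [ZIPF LAWS UNDER FAILURES]: *Fix $q\in(0,1/2)$, $K$ and $\tau$. W.h.p., for all $M$ with $2K\le M\le\delta N$, the orders of $C^{\rm AN}$ and $C^{\rm WN}$ are those of Table I.*

TABLE I. ORDERS ($\Theta$) OF THE OPTIMAL LOADS, WITH $U=\min\{M,\lfloor\ln^2N\rfloor\}$.

| Exponent | Average link $C^{\rm AN}$ | Worst link $C^{\rm WN}$ |
|---|---|---|
| $\tau<1$ | $\sqrt M$ | $\sqrt M+U$ |
| $\tau=1$ | $\sqrt M/\log M$ | $\big(\sqrt M+U\log\frac{2M}U\big)/\log M$ |
| $1<\tau<3/2$ | $M^{3/2-\tau}$ | $M^{3/2-\tau}+U^{2-\tau}$ |
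| $\tau=3/2$ | $\log^{3/2}M$ | $\log^{3/2}M+\sqrt U$ |
| $3/2<\tau<2$ | $1$ | $U^{2-\tau}$ |
| $\tau=2$ | $1$ | $\log^2U$ |
| $\tau>2$ | $1$ | $1$ |

### C. Discussion on Asymptotic Laws

The middle column coincides with the laws of [1] in this range of $M$, so failures cannot be detected from the order of the hop count. The extra term in the last column comes from pockets when $\tau<2$. At $\tau=2$, the single-cut bound (3) gives only a constant, and the growth comes from corridors.

When $M$ grows as a power of $N$, failures change the order exactly for $3/2<\tau\le2$. This interval lies entirely within the sustainable regime of the intact grid. For polylogarithmic libraries, flat popularities are affected too: with $\tau<1$ and $M\le\ln^2N$, the load rises from $\sqrt M$ to $M$.

The exponents do not depend on $q$. Thus the threshold jumps from $3/2$ to $2$ as soon as $q$ is positive.

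## VI. PLACEMENT BEFORE THE FAILURES

So far, a pocket could be stocked with the right files. Now the caches are filled first, and only the routes may adapt.

Algorithm 1 of [1], defined for $N=4^\nu$, stores each file on a translate of a lattice $2^k\mathbb Z^2$. A dead end can avoid such a lattice.

**PROPOSITION 13** [CANONICAL PLACEMENT]: *Let $\tau>1$ and $M>K$. Fix a canonical placement of [1], and let links fail as in Section V. W.h.p., every routing that serves all requests of $G$ has worst-link load $\Omega(\log N)$.*

With erasure coding into arbitrarily small pieces, as in [4], any sufficiently large set of nodes recovers a file. For whole files, we use the fact that a connected set cannot cross a *line* of copies without picking one up. Infinite lines are not enough, because a round set of $V$ nodes meets only $O(\sqrt V)$ of them. We therefore cut the lines into fences of many lengths, and assign files to the fences at random. Short fences supply most of a class quickly, and long fences supply its last few files.

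**THEOREM 14** [FENCE PLACEMENT]: *There are an absolute constant $c_1$ and a placement of the files $1,2,3,\dots$ on $\mathbb Z^2$, with at most one file per node, such that every connected set of $V$ nodes misses at most*
$$c_1(j+1)^7\,4^j/V$$
*files of class $j$, for every $j\ge0$.*

The placement depends only on the ranking of the files. Nodes assigned a file beyond $M$ stay empty. For delivery, each request follows the walk around a spanning tree of its component until it meets a copy.

**THEOREM 15** [LOAD UNDER ARBITRARY FAILURES]: *Take any finite connected subgraph of the grid with more than $c_1(J+1)^74^J$ nodes. For every popularity, the fence placement serves all its requests with worst-link load*
$$O\Big(\sum_{j=0}^J(j+1)^8\,2^ja_j\Big)=O\Big(\log^8(2M)\Big(\sum_m\sqrt{p_m}\Big)^2\Big).\tag{5}$$
*In particular, the load is $O(1)$ under every Zipf law with $\tau>2$.*

Compare (5) with (4). Under random failures with $M\le\varepsilon\ln N$, the load is w.h.p. at most $O(\log^8(2M))$ times $1+C^{\rm WN}$, where $C^{\rm WN}$ is the optimum with known failures. So ignorance of the failures does not move the critical exponent.

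## VII. CONCLUSIONS & FUTURE WORK

The critical Zipf exponent of the worst link is set by the cuts of a network, and that of the average link by its distances. The two agree on the intact grid and separate under any failure probability in $(0,1/2)$. The exponent that tolerates failures is $2$, and it can be attained without knowing them.

Several questions remain. Theorem 5 leaves a gap, and does not decide the case $\tau=1+\beta$ in general. Table I excludes nearly full caches. Theorem 15 needs components of about $M^2$ nodes, and we do not know whether a placement fixed in advance can match Table I up to constants.

## APPENDIX A: PROOFS FOR SECTION IV

**Proof of Theorem 2:** Fewer than $V$ nodes lie at distance less than $\rho_v(V)$ from $v$, and they store fewer than $KV$ files. So requests of total rate at least $T(KV)$ travel at least $\rho_v(V)$ hops from $v$. There are at most $\Delta N/2$ links, which gives the lower bound.

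For each $m$, scan the balls of radius $\rho_v(V_m)$ around the nodes $v$ in order of increasing radius. Keep a ball if it is disjoint from those already kept for $m$. The ball of any $v$ meets a kept ball of no larger radius, all of whose nodes are thus within $3\rho_v(V_m)$ of $v$.

Spread one unit uniformly over every kept ball, for all $m$. Each node receives at most $\sum_m1/V_m\le1$. By Hall's theorem, the kept balls have distinct representatives. Store file $m$ at the representatives of its balls. The total load is at most $3N\sum_mp_m\rho(V_m)$, and there are at least $N/2$ links. ∎

**Proof of Lemma 3:** Write $\rho_v=\rho_v(V)>0$, and let $d$ be the weighted distance. Then $|\rho_u-\rho_v|\le d(u,v)$, and fewer than $V$ nodes are at distance less than $\rho_v$ from $v$.

Draw $\theta$ uniformly from $[1/8,1/4]$, and independently a random order of the nodes. Say that $u$ *captures* $x$ if $d(u,x)\le\theta\rho_u$. Whenever this is possible, $\frac34\rho_u\le\rho_x\le\frac54\rho_u$. Assign each $x$ to the first node that captures it; one exists, as $x$ captures itself.

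The set $S_u$ assigned to $u$ has fewer than $V$ nodes. Call a link *cut* if its ends are assigned differently. Then
$$\sum_x\rho_x\le\frac54\sum_u\rho_u|S_u|\le\frac54h(V)\sum_u\rho_u|\partial S_u|\le\frac53h(V)\sum_{xy\text{ cut}}(\rho_x+\rho_y).$$
Taking expectations, it suffices to prove, for $e=xy$ with $\rho_x\ge\rho_y$, that
$$\Pr[e\text{ is cut}]\le20(1+\ln V)\,\ell_e/\rho_x.\tag{6}$$

We may assume $\ell_e<\rho_x/2$. Call $u$ a *candidate* if it captures $x$ or $y$ for some $\theta$. A candidate satisfies $\frac25\rho_x\le\rho_u\le\frac43\rho_x$, and $d(u,x)\le\rho_x/3+\ell_e<\rho_x$. So there are fewer than $V$ candidates. Sort them by increasing $t_u=\min\{d(u,x),d(u,y)\}/\rho_u$.

If $e$ is cut, the first node in the random order that captures an end of $e$ captures only one end. Suppose it is the $i$-th candidate $u$. Then $\theta\in[t_u,t_u+\ell_e/\rho_u]$, which has probability at most $20\ell_e/\rho_x$. Also, the first $i-1$ candidates each capture an end, so $u$ precedes them in the random order. This independent event has probability $1/i$. Summing over $i$ gives (6). ∎

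**Proof of Lemma 4:** Write $\Lambda=\Lambda(V)$. Given positive lengths, let $\Gamma_v$ be a shortest-path tree from $v$ to $V$ nearest nodes. By Lemma 3,
$$\sum_e\ell_e\sum_v\omega_{\Gamma_v}(e)\le V\sum_v\rho_v\le V\Lambda\sum_e\ell_e.$$
There are finitely many trees, so by continuity some choice satisfies the outer inequality for any nonnegative lengths. The minimax theorem now gives weights $x_\Gamma\ge0$, with sum one for each root, such that $\sum_\Gamma x_\Gamma\omega_\Gamma(e)\le V\Lambda$ for all $e$.

We round these weights as in [16]. If each column of a matrix has absolute sum at most $2$, any vector can be rounded coordinatewise, up or down, so that each coordinate of its image changes by at most $2$. Indeed, the rows whose absolute sum over the fractional coordinates exceeds $2$ are fewer than these coordinates. One moves the vector, keeping those rows constant, until another coordinate becomes an integer, and repeats.

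Give the column of $\Gamma$ the entry $1$ in the row of its root, and the entry $\omega_\Gamma(e)/V^2$ in the row of $e$. Its sum is at most $2$. Round the vector $(Vx_\Gamma)$ to obtain the multiplicities. Each root gets at least $V-2\ge V/2$ trees, and each link sum is at most $V^2\Lambda+2V^2$. ∎

**Proof of Theorem 5:** A set $S$ with $|S|\le V$ stores at most $KV$ files. Hence requests of rate at least $|S|T(KV)$ cross $\partial S$, which proves the lower bound.

For the upper bound, arrange all nodes in a virtual ring. Let $g_j$ be the power of two in $[2(j+1)^2,4(j+1)^2)$. As $\sum_j1/g_j<1$, Lemma 1 gives disjoint residue classes of positions, one modulo each $g_j$. The nodes of the $j$-th are the *slots* of class $j$.

Fix $j$, and write $k=2^j$, $g=g_j$, $V=c(j+1)^3k$ and $\Lambda=\Lambda(V)$. Attach each node to the first slot at or after it on the ring. At most $2g$ nodes are attached to a slot. Each tree of Lemma 4 is therefore attached to at least $V/(2g)$ slots.

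*Placement.* Give each slot an independent, uniformly chosen file of class $j$. A tree is *bad* if its slots miss a file of the class. This has probability at most
$$ke^{-V/(2gk)}\le2^je^{-c(j+1)/8}.$$
A link lies in at most $3V^2\Lambda$ trees, so a node lies in at most $3\Delta V^2\Lambda$. Thus a tree shares a slot with at most $V\cdot2g\cdot3\Delta V^2\Lambda$ others. This is at most $V^6$ for large $c$, because $g\le V$ and $\Lambda\le70V(1+\ln V)$.

For $c$ large enough, $e(V^6+1)2^je^{-c(j+1)/8}\le1$ for all $j$. By the Lovász Local Lemma, some assignment has no bad tree.

*Delivery.* Each node splits its requests equally among the trees rooted at it. A request follows the tree to a node whose slot holds the file, and then follows the ring to that slot.

A slot holds one file, so each node of each tree receives rate at most $(a_j/k)(2/V)$. The tree parts therefore load a link by at most $6a_j\Lambda V/k$, and they deliver at most $6\Delta a_j\Lambda V/k$ to any node. A virtual link forwards the traffic of at most $2g$ nodes. Altogether, class $j$ loads a link by
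$$O(a_j\,g\,\Lambda V/k)=O\big((j+1)^6a_jh(V)\big).$$
Summing over $j$ completes the proof. ∎

**Proof of Corollary 6:** Bounded degrees force $\rho(V)\to\infty$ uniformly over the networks. For $\tau\le1$ and fixed $V$, we have $T(KV)\to1$ as $M\to\infty$. By Theorem 2, neither kind of sustainability holds for $\tau\le1$.

Let $\tau>1$. With $M=2KV$, we have $T(KV)=\Omega(V^{1-\tau})$. The lower bounds of Theorems 5 and 2 are thus unbounded for $\tau<1+\beta$ and $\tau<1+\gamma$, respectively.

For fixed $M$, the upper bounds are finite sums, so $\limsup_N$ may be taken term by term. Since $a_j\le2^{j(1-\tau)}$, the sum of Theorem 5 is bounded when $\tau>1+\beta$. For $\tau>1+\gamma$, apply Theorem 2 with $V_m=\lceil m^{1+\eta}\sum_{i\ge1}i^{-1-\eta}\rceil$ and a small $\eta>0$.

The inequality $\gamma\le\beta$ now follows from $C^{\rm AN}\le C^{\rm WN}$, and $\beta\le1$ from $h(V)\le V$. In a planar graph, one can remove $O(N/\sqrt V)$ nodes so that every remaining component has at most $V$ nodes [19]. For large $V$, these components hold at least $N/2$ nodes and have $O(N/\sqrt V)$ outgoing links in total. Hence $h(V)=\Omega(\sqrt V)$. ∎

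## APPENDIX B: PROOFS FOR SECTION V

**Proof of Lemma 7:** We use [10, Proposition 5.8], in the following form. Give the edges of $\mathbb Z^2$ i.i.d. nonnegative weights that vanish with probability less than $1/2$. Then there are $\kappa,b,c_0>0$ such that, with probability at least $1-c_0e^{-bw}$, every self-avoiding path from the origin with at least $w$ edges has weight at least $\kappa w$.

Apply this to the dual lattice, with weight one across surviving links and zero across failed ones. By Menger's theorem and planar duality, the number of link-disjoint crossings is the least weight of a top-bottom dual path. Such a path has at least $w$ edges, and fewer than $w'$ possible starting points. ∎

**Proof of Lemma 8:** Item 1 concerns at most $2n^3$ rectangles, so it fails with probability at most $2c_0n^4e^{-bL}\to0$. Assume that it holds.

In a block $B$, every left-right crossing meets every top-bottom crossing. So all of them lie in one component of the surviving graph inside $B$, the *core* of $B$. The left-right highways contain at least $\kappa L(L-1)\ge Q$ distinct horizontal links, so the core has at least $Q$ nodes. A highway through $B$ contains a crossing of $B$, and hence meets the core. In particular, the cores of two blocks that share a side are connected inside their union.

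Let $B^+$ be the union of $B$ and the at most eight blocks around it. Suppose a surviving path from $v\in B$ leaves $B^+$, say first through its right side. Before leaving, it crosses the rightmost column of blocks of $B^+$, and so meets a vertical highway of that column. Thus $v$ is connected to the core of $B$ inside $B^+$.

Consequently, one component contains all cores and has $\Omega(N)$ nodes, while every other component lies within some $B^+$. The former is $G$, and item 3 follows. Moreover, the nodes of $G\cap B$ are connected inside $B^+$. Apply Lemma 1 there to form the ring of $B$. A link lies in at most nine sets $B^+$, which gives item 2. ∎

**Proof of Lemma 9:** A square $A$ of side $7L$ has a left-right crossing with probability at least $1/2$. So some fixed node $z$ of its left side is joined inside $A$ to the right side with probability at least $1/(14L)$.

Place a $w\times w$ square $A'$ immediately to the left of $A$, with a node adjacent to $z$. Require that

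- $z$ is joined inside $A$ to the right side of $A$;
- the link from $A'$ to $z$ survives, and the other $4w-1$ links leaving $A'$ fail;
- $A'$ has $\kappa w$ link-disjoint left-right crossings, and the $w-1$ links of its right column survive.

These events involve disjoint sets of links. By Lemma 7 and Harris's inequality, the third has probability at least $(1-q)^{w-1}/2$ when $w\ge w_0$. All three therefore hold with probability at least $(q^4(1-q))^w/(28L)$. This exceeds $N^{-1/2}$ for $w\le\varepsilon\ln N$, if $\varepsilon$ is small and $N$ is large.

The grid contains $\Omega(N/L^2)$ disjoint translates of this arrangement. The probability that none succeeds is $\exp(-\Omega(\sqrt N/L^2))$, and we take a union bound over $w$. In a successful translate, $z\in G$ by Lemma 8. The nodes joined inside $A'$ to its right column form a pocket, of size at least $\kappa w(w-1)$.

For a corridor, let $A'$ be a single row of $w$ nodes, all of whose internal links survive. The same probability bound holds, and the translates can be chosen with this row of either parity. ∎

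**Proof of Lemma 10:** Call $D\le n/2$ *bad for $v$* if some $D\times2D$ or $2D\times D$ rectangle containing $v$ has fewer than $\kappa D$ link-disjoint crossings in its long direction. By Lemma 7, this has probability at most $8c_0D^3e^{-bD}$. W.h.p., no $D>L$ is bad for any node.

Let $X_v$ be the largest $D\le L$ that is bad for $v$, or zero if there is none. The $X_v$ have bounded fourth moments, and each is independent of all but $O(L^2)$ others. By Chebyshev's inequality, w.h.p. $\sum_vX_v^2=O(N)$.

Let $S_r$ be the ball of radius $r$ in $G$ around $v$, where $X_v^2\le r\le n/5$. Let $D$ be the longer side of its bounding box, say the horizontal one. Then $X_v<\sqrt{|S_r|}\le D\le n/2$, so $D$ is not bad for $v$.

Extend the bounding box vertically to $2D$ rows. The connected set $S_r$ joins the left and right sides of this rectangle, but occupies at most $D$ rows. Every top-bottom crossing therefore both meets $S_r$ and leaves it. Hence $|\partial S_r|\ge\kappa\sqrt{|S_r|}$, and
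$$|S_{r+1}|\ge|S_r|+\tfrac\kappa4\sqrt{|S_r|},\qquad\text{so}\qquad\sqrt{|S_{r+1}|}\ge\sqrt{|S_r|}+\tfrac\kappa{10}.$$
It follows that $\rho_v(V)\le X_v^2+10\sqrt V/\kappa+1$, provided the right side is at most $n/5$. This holds for $V\le\delta'N$ with $\delta'$ small. Average over the $\Omega(N)$ nodes of $G$. ∎

The upper bound (2) rests on the following construction.

**LEMMA 16** [TWO-LEVEL REPLICATION]: *Assume the conclusions of Lemma 8, with $N$ large and $M\le\delta N$ for a small $\delta(q)$. If $V_0,\dots,V_J>0$ satisfy $\sum_j2^j/V_j\le1$, then*
$$C^{\rm WN}=O\Big(\sum_ja_j\big(\min\{V_j,L^2\}+\sqrt{V_j}\big)\Big).$$

*Proof:* Replace $V_j$ by the least power of two that is at least $24\min\{V_j,M\}$. The claimed bound grows by at most a constant factor. Now $V_j\le48M$ and $\sum_j2^j/V_j\le1/8$. Call class $j$ *local* if $V_j\le Q$, and *remote* otherwise.

*Local classes.* By Lemma 1, give each file of each local class $j$ its own residue class modulo $V_j$. Store it at these positions on every block ring. On a ring of $N_B$ nodes it has at most $2N_B/V_j$ copies, so the local classes occupy at most $N_B/4$ nodes. Requests move forward along their ring to the next copy. Class $j$ thus loads a virtual link by at most $2V_ja_j$, where $V_j\le L^2$.

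*Remote classes.* In every block, reserve $k_j=\lceil2^jQ/V_j\rceil$ further nodes for class $j$. These number at most $Q/8+J+1\le N_B/2$ in total, because $J=O(L)$. Since $V_j>Q$, we have $k_j\le2^j$. Put $t_j=\lceil\sqrt{2^j/k_j}\,\rceil$, so that
$$2^j\le k_jt_j^2\le4\cdot2^j,\qquad t_j\le2\sqrt{V_j/Q}\le\lfloor n/L\rfloor.$$
The last inequality holds for small $\delta$.

Group the bands in each direction into runs of $t_j$ to $2t_j$. This partitions the grid into rectangular *clusters*. Each has at least $2^j$ reserved nodes, and we store every file of class $j$ once in each cluster.

Requests are served inside their cluster, which has at most $16t_j^2L^2$ nodes. A block issues class-$j$ requests at rate at most $4L^2a_j$. It receives them at rate at most $16t_j^2L^2k_jp_{2^j}\le64L^2a_j$.

In each band of the cluster, fix $\lceil\kappa L\rceil$ link-disjoint highways across the cluster. A request picks uniformly a horizontal highway in the band of its origin, and a vertical one in the band of the copy. The two intersect, since they cross the cluster in opposite directions. The request follows its own ring to the first highway, changes to the second, and follows the ring of the destination block to the copy.

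Each ring carries $O(L^2a_j)$, and $L^2=O(\min\{V_j,L^2\})$ for a remote class. A band of the cluster has at most $2t_j$ blocks, so each highway carries $O(t_jL^2a_j/L)=O(a_j\sqrt{V_j})$. A link lies on at most two of the highways fixed for class $j$. Summing over the classes proves the lemma. ∎

**Proof of Theorem 11:** Assume the conclusions of Lemmas 8–10, and take $\delta\le\delta'/2$ small enough for Lemma 16.

*Bound (1).* For the upper bound, apply Theorem 2 and Lemma 10 with
$$V_m=\Big\lceil2\min\Big\{M,\ p_m^{-2/3}\sum_ip_i^{2/3}\Big\}\Big\rceil.$$

The lower bound is the hop count of [1]. Let file $m$ have $W_m$ copies. A ball of radius $r$ has at most $2r^2+2r+1$ nodes. Counting the nodes at distance greater than $r$ from all copies, for $r=0,\dots,R-1$, shows that the distances to file $m$ sum to at least $R|G|-W_mR^3$.

Take $R=\lfloor tp_m^{-1/3}\rfloor$, and use $\sum_mW_m\le K|G|$. The mean hop count is then at least $t\sum_mp_m^{2/3}-1-Kt^3$. Choose $t^2=\sum_mp_m^{2/3}/(2K)$, and note that $G$ has at most $2|G|$ links.

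*Bound (2).* Since $p_m$ is non-increasing,
$$X\triangleq\sum_{j\le J}2^jp_{2^j}^{2/3}\le2\sum_mp_m^{2/3},\qquad Y\triangleq\sum_{2^j\le U}2^jp_{2^j}^{1/2}\le2\sum_{m\le U}\sqrt{p_m},$$
and likewise $\sum_{2^j>U}a_j\le2T(U/2)$.

Let $V'_j=Xp_{2^j}^{-2/3}$. Let $V''_j=Yp_{2^j}^{-1/2}$ if $2^j\le U$, and $V''_j=\infty$ otherwise. Apply Lemma 16 with $V_j=2\min\{V'_j,V''_j\}$. We have $\sum_ja_j\sqrt{V'_j}=X^{3/2}$ and $\sum_{2^j\le U}a_jV''_j=Y^2$. Classes with $2^j>U$ exist only if $U=\Theta(L^2)$, and their terms $a_j\min\{V_j,L^2\}$ sum to $O(U\,T(U/2))$.

*Bound (3).* A pocket stores at most $Kw^2$ files. Its requests for all other files use its single outgoing link.

*Bound (4).* Take a corridor of $w=\lfloor\varepsilon\ln N\rfloor$ nodes. It has $w$ links, counting the exit. Let $W_m$ now count the copies of $m$ inside it, and regard the outer end of the exit as one more copy.

At most $(W_m+1)(2r+1)$ corridor nodes are within distance $r$ of these copies. So the distances to them sum to at least $Rw-(W_m+1)R^2$, for every integer $R\ge0$. Take $R=\lfloor tp_m^{-1/2}\rfloor$ for $m\le\min\{M,w\}$. Over these files, $\sum(W_m+1)\le(K+1)w$. The average load of the $w$ links is therefore at least
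$$t\sum_{m\le w}\sqrt{p_m}-1-(K+1)t^2.$$
Maximizing over $t$ gives (4). ∎

**Proof of Theorem 12:** A node stores at most $K$ files, and $M\ge2K$. Hence $C^{\rm WN}\ge C^{\rm AN}\ge T(K)/2=\Omega(1)$, which absorbs the additive constants in (1) and (4). Thus $C^{\rm AN}=\Theta(F)$ and $C^{\rm WN}=\Omega(F)$. Evaluating $F=H_{2\tau/3}(M)^{3/2}/H_\tau(M)$ gives the middle column.

For $1\le x\le M/2$, the tail $T(x)$ has order $1$ if $\tau<1$, order $\log(M/x)/\log M$ if $\tau=1$, and order $x^{1-\tau}$ if $\tau>1$.

**Case** $\tau<2$: The middle term of (2) is $\Theta(U^{2-\tau}/H_\tau(M))$, which is $O(U\,T(U/2))$. So $C^{\rm WN}=O(F+U\,T(U/2))$, and this is the entry of Table I.

For the converse, put $w=\lfloor\min\{\varepsilon\ln N,\sqrt{M/(2K)}\}\rfloor$. If $w<w_0$, then $M=O(1)$ and the bound $\Omega(1)$ suffices. Otherwise $w^2=\Theta(U)$ and $Kw^2\le M/2$, so $T(Kw^2)=\Theta(T(U/2))$. Now apply (3).

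**Case** $\tau=2$: Bound (2) is $O(\log^2U)$. Bound (4) matches it, because $\log\min\{M,\varepsilon\ln N\}=\Theta(\log U)$.

**Case** $\tau>2$: Every term of (2) is bounded. ∎

## APPENDIX C: PROOFS FOR SECTION VI

**Proof of Proposition 13:** One of the files $1,\dots,K+1$ is not stored at every node. It lies on a translate of $2^k\mathbb Z^2$ with $k\ge1$, so it is absent from all rows of one parity. By Lemma 9, such a row contains a corridor of $\lfloor\varepsilon\ln N\rfloor$ nodes. Its exit carries at least $p_{K+1}\lfloor\varepsilon\ln N\rfloor$, and $p_{K+1}=\Omega(1)$ for $\tau>1$. ∎

**Proof of Theorem 14:** Use the coordinates $\xi=x+y$ and $\eta=x-y$. They have equal parity, and each changes by $\pm1$ along a link. For $z\in\mathbb Z$, the *$\xi$-line* of index $z$ is $\{\xi=2z\}$, and the *$\eta$-line* of index $z$ is $\{\eta=2z+1\}$. By parity, no node lies on two lines.

*Sharing the lines.* Consider the pairs $(j,s)$ with $j\ge0$ and $s\in\{1,2,4,\dots,2^j\}$. Let $g_j$ now be the power of two in $[2(j+1)^3,4(j+1)^3)$. Since $\sum_j(j+1)/g_j<1$, Lemma 1 gives each pair its own residue class modulo $g_j$. The pair owns the lines of both kinds whose indices are in that class.

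Fix a pair, and set
$$k=2^j,\qquad r=28k/s,\qquad\sigma=6g_jr,\qquad t=10s(j+1).$$
We store class-$j$ files on the lines of this pair so that
$$\text{every connected set of at least }t\sigma^2\text{ nodes misses fewer than }s\text{ files of class }j.\tag{7}$$

*Fences.* Partition the plane into boxes
$$B_{i,i'}=\{i\sigma\le\xi<(i+1)\sigma,\ \ i'\sigma\le\eta<(i'+1)\sigma\}.$$
The boxes with a given $i$ are traversed by exactly $3r$ owned $\xi$-lines. Split these into three groups of $r$ lines, numbered $0,1,2$. The *$\xi$-fences* of $B_{i,i'}$ are the parts of the lines of group $i'\bmod3$ that lie in $B_{i,i'-1}\cup B_{i,i'}\cup B_{i,i'+1}$. Define the $\eta$-fences symmetrically. All fences are pairwise disjoint.

Each box receives a *palette*, a list of $r$ files of class $j$. Each entry of the list is stored at all nodes of one $\xi$-fence and one $\eta$-fence of the box.

Suppose a connected set $S$ meets $B_{i,i'}$ and is not contained in the $3\times3$ array of boxes centered there. Follow a path in $S$ from $B_{i,i'}$ until it first leaves the array, say by reaching $\xi=(i+2)\sigma$. Before that, it takes every value of $\xi$ in $[(i+1)\sigma,(i+2)\sigma)$, while $\eta$ stays in the range of the array. So it meets every $\xi$-fence of $B_{i+1,i'}$. The other three directions are symmetric. Hence $S$ stores the whole palette of one of the four side neighbors of $B_{i,i'}$.

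*Palettes.* Choose all entries independently and uniformly for a $(t+2)\times(t+2)$ array of boxes, and repeat them periodically. A *configuration* consists of

- a set of $t$ boxes, connected through sides or corners;
- one selected side neighbor for each of these boxes;
- a set of $s$ files of class $j$.

It is *bad* if no selected neighbor has any of the $s$ files in its palette.

In a graph of degree $8$, at most $(8e)^t$ connected sets of size $t$ contain a given vertex. So, up to the period, the number of configurations is at most
$$(t+2)^2\,(8e)^t\,4^t\,k^s\le(32e^3)^t.$$
In each configuration, at least $t/4$ distinct boxes are selected. They fit in a $(t+2)\times(t+2)$ array, so their palettes are independent. The configuration is thus bad with probability at most $(1-s/k)^{rt/4}\le e^{-7t}$. Since $32e^3<e^7$, some choice of palettes has no bad configuration. Fix it.

A connected set $S$ of at least $t\sigma^2$ nodes meets at least $t$ boxes, and among them we can pick $t$ connected ones. As $t\ge10$, no $3\times3$ array contains $S$. So $S$ stores the palette of a side neighbor of each picked box. If $S$ missed $s$ files of class $j$, we would obtain a bad configuration. This proves (7).

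*Conclusion.* Do this for every pair. Let a connected set of $V$ nodes miss $\mu\ge1$ files of class $j$, and let $s$ be the power of two with $s\le\mu<2s$. By (7),
$$V<t\sigma^2=O\big((j+1)^7\,4^j/s\big)=O\big((j+1)^7\,4^j/\mu\big),$$
with absolute constants. ∎

**Proof of Theorem 15:** Put $Z_j=c_1(j+1)^74^j$, with $c_1\ge1$. The subgraph has more than $Z_J$ nodes, so it stores all $M$ files by Theorem 14.

Take the closed walk around a spanning tree. Each node injects its requests at its first visit, and they follow the walk until they meet a copy. This takes less than one lap.

Fix a step of the walk, and an integer $i\ge0$. The requests that take this step after exactly $i$ earlier steps come from at most one node. Those $i$ steps use each link at most twice, so they visit a connected set of at least $\lceil i/2\rceil+1$ nodes. The requested file is missing from that set. By Theorem 14, the class-$j$ rate on the step is at most
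$$p_{2^j}\sum_{i\ge0}\Big\lfloor\frac{Z_j}{\lceil i/2\rceil+1}\Big\rfloor\le2p_{2^j}Z_j(1+\ln Z_j)=O\big((j+1)^8\,2^ja_j\big).$$
Each link carries at most two steps, which gives the first expression in (5). The second follows from
$$\sum_j2^ja_j\le\Big(\sum_j2^j\sqrt{p_{2^j}}\Big)^2\le4\Big(\sum_m\sqrt{p_m}\Big)^2.$$
Under the Zipf law, $2^ja_j\le2^{j(2-\tau)}$, so the first expression is bounded when $\tau>2$. ∎
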